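# WARD'S HIERARCHY HAS HEIGHT poly(d) log N ON DATA OF POLYNOMIAL SPREAD, UNLIKE THOSE OF THE SIX OTHER STANDARD METHODS

Claude

*Autonomous unpublished manuscript*

*Keywords:* Hierarchic clustering, Ward's method, chaining, dendrogram height, spherical codes

## 1. Introduction

A hierarchy summarizes data poorly when it chains, that is, when one cluster grows by a long succession of additions. A natural measure of chaining is the height of the hierarchy. The height also bounds from below the number of passes made by any algorithm which agglomerates disjoint pairs simultaneously (see [4]).

Murtagh [1], in his expected-time study of the methods which use cluster centres, recorded the common experience that Ward's method [2] is the best balanced of all. His analysis of that method is carried out on a hierarchy with log N levels. We prove worst-case forms of both ideas, with no hypothesis on the distribution of the data.

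Consider N distinct points in R^d, and let Φ be their *spread*, the ratio of the greatest to the least interpoint distance. A height bound must involve Φ, since Ward's method chains completely on the points 4, 4², …, 4^N. The best earlier bound known to us is due to Bateni et al. [5]. For polynomial spread they obtain height d^{O(d)} log² N for Ward's method and d^{O(d)} log N for the centroid method, and their bounds also cover approximate agglomeration. These results show no advantage for Ward's method.

We show that the exact Ward hierarchy always has height

$$O\big(\min\{d^{5/3}\log N,\ d^{5}\}\cdot\log(N\Phi)\big).$$

We also show that, for N ≥ d⁴, height Ω(d^{5/3} log N) occurs with spread at most 2N³. The dependence on dimension is therefore polynomial, and up to logarithmic factors its exponent is exactly 5/3. In any fixed dimension the height is Θ(log N) for polynomial spread, which improves on [5] even in the plane. Finally, none of the six other standard methods has height bounded by a polynomial in d and log N, even for spread O(N).

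The reason for the difference is geometric. Suppose that a heavy cluster is about to absorb several equidistant points, one at a time. Under the centroid method these points need only be 60° apart, and exponentially many can be fitted in. Under Ward's method they must be about 90° apart.

From [5] we take the division of a path of the hierarchy into phases, and the use of a heavy central cluster in examples. The main outside tools are a bound of Balla [7] on spherical codes and a theorem of Capoyleas and Pach [9] on crossing chords.

## 2. Hierarchic clustering methods

Let N ≥ 2, and let δ be the least interpoint distance. Implied constants are absolute unless otherwise stated. All the methods follow one scheme.

**Algorithm 1**

*Step 1.* Make each point a current cluster.

*Step 2.* Replace two current clusters of least dissimilarity by their union, resolving ties arbitrarily.

*Step 3.* Repeat Step 2 until one cluster remains.

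A *cluster* is any set which is current at some time. The clusters form a binary tree, whose *height* is the greatest number of agglomerations in which a point takes part. It is at least log₂ N.

There are seven standard dissimilarities (see [3]). The single link, complete link and group average methods use the least, greatest and mean Euclidean distance between the two clusters. The weighted average method starts from the Euclidean distances, and gives a union the mean of the dissimilarities of its two parts. The centroid method uses the distance between centroids. The median method uses the distance between centres, the centre of a union being the midpoint of the two old centres. Ward's method uses

$$w(A,B)=\frac{|c_A-c_B|^2}{1/n_A+1/n_B},$$

where n_A and c_A are the size and centroid of A.

Until Section 5 only Ward's method is considered. The *level* of a cluster is the value of w at which it is formed; singletons have level 0. If A and C are agglomerated and B is another current cluster, the Lance–Williams recurrence (see [3]) gives

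$$\begin{aligned}(n_A+n_B+n_C)\,w(A\cup C,B)&=(n_A+n_B)w(A,B)+(n_B+n_C)w(B,C)-n_Bw(A,C)\\&\ge (n_A+n_B)w(A,B)+n_Cw(B,C).\end{aligned}\tag{1}$$

It follows that successive levels never decrease. Hence distinct current clusters satisfy

$$|c_A-c_B|^2\ge t/n_A+t/n_B \tag{2}$$

just before and just after an agglomeration of level t. The same holds for any t once all agglomerations of level at most t have been made.

**Proposition 1.** *If A and B are current at the same time, and both lie in a cluster Z of level t, then* $n_An_B|c_A-c_B|^2\le n_Zt$.

*Proof.* The left side equals (n_A+n_B)w(A,B). Follow the two current clusters containing A and B. By (1), this quantity does not decrease when either of them is agglomerated with a third cluster. When the two are united, it equals the size of their union times its level, which is at most n_Z t. ∎

Rankin [6] showed that at most 2d unit vectors in R^d have pairwise non-positive inner products. The following robust form is, apart from its constants, due to Balla [7]; we include a proof. Throughout, put

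$$\alpha=\tfrac15 d^{-2/3},\qquad \varepsilon=\alpha/2 .$$

**Proposition 2.** *Among any 4d unit vectors in R^d, some two have inner product greater than α.*

*Proof.* Suppose not. Let G be the Gram matrix, E the matrix of ones, and H = (1−α)I + αE − G. Then H has zero diagonal and non-negative entries, so tr H = 0 and tr H³ ≥ 0.

Since H ⪯ I + αE, the largest eigenvalue is at most 1+4dα and the others are at most 1. The cubes of the positive eigenvalues therefore total at most (1+0.8d^{1/3})³ + 4d < 10d.

Since H ⪰ (1−α)I − G and G has rank at most d, at least 3d eigenvalues are at least 4/5. So there are at most d negative eigenvalues, and their moduli total at least 12d/5. By convexity the cubes of these moduli total at least (12/5)³d > 13d. This contradicts tr H³ ≥ 0. ∎

## 3. Ward's method: dependence on the dimension

A *path* is a sequence of clusters X₀ ⊂ X₁ ⊂ … ⊂ X_h in which step i agglomerates X_{i−1} with a cluster B_i to form X_i. Write M_i and t_i for the size and level of X_i, and n_i for the size of B_i.

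The products M_i t_i increase with i. Starting from step 1, divide the steps into *runs*: the run beginning at step f consists of all i ≥ f with M_i t_i ≤ (1+ε)M_f t_f. All the products lie between δ² and N²Φ²δ², so the number of runs is

$$P=O\big(d^{5/3}\log(N\Phi)\big). \tag{3}$$

Consider a run f, …, g. The set X_g∖X_f is a union of clusters which are current just after X_f is formed. Call these the *atoms* of the run. Each B_i with f < i ≤ g is a union of atoms. Since t_g ≥ t_f, the atoms have total size at most εM_f.

**Proposition 3.** *For any n > 0, fewer than 4d atoms of a run have size in [n, 4n].*

*Proof.* Put t = t_f, and let $y_A=c_A-c_{X_f}$ for each atom A. Apply (2) to A and X_f, and apply Proposition 1 to the same pair with Z = X_g. This gives

$$t\le n_A|y_A|^2\le(1+\varepsilon)t. \tag{4}$$

For distinct atoms A and B, (2) and (4) give

$$2\langle y_A,y_B\rangle=|y_A|^2+|y_B|^2-|y_A-y_B|^2\le\varepsilon t\,(1/n_A+1/n_B).$$

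The cosine of the angle between y_A and y_B is thus at most $\frac{\varepsilon}{2}\big(\sqrt{n_A/n_B}+\sqrt{n_B/n_A}\big)$. For sizes within a factor 4 this is at most 5ε/4 < α, and Proposition 2 applies. ∎

A run therefore has O(d log N) atoms, and every step after its first uses at least one of them. Together with (3), this proves the first upper bound.

**Proposition 4.** *For N distinct points of spread Φ in R^d, Ward's hierarchy has height O(d^{5/3} log N · log(NΦ)).*

It is known that the exponent 2/3 in Proposition 2 cannot be improved (see [7]). A lower bound on the height needs more, namely a long sequence of vectors whose inner products are controlled at every separation of the indices. We build it from the classical character sums of an elliptic quadric, familiar from two-weight codes [8].

**Proposition 5.** *Let q ≥ 2 be a power of 2, let d ≥ 4q³, and put η = 5/q⁵. There is an infinite sequence of unit vectors in R^d with ⟨u_i, u_j⟩ ≤ η(j−i) for all i < j.*

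*Proof.* Let F ⊂ F′ be the fields of orders q and q². Write $\bar z=z^q$, and let ψ: F → {±1} be a non-trivial additive character. Put ν = q²(q−1). For (a, a′, y) ∈ F×F×F′, define a unit vector in R^ν by the coordinates

$$\nu^{-1/2}\,\psi\big(a z\bar z/x+a'x+y\bar z+\bar y z\big),\qquad x\in F\setminus\{0\},\ z\in F'.$$

The q³ vectors with a given a form a *group*. The inner product of two vectors is S/ν, where S is the sum over (x, z) of the displayed character, with (a, a′, y) now the difference of their indices. There are three cases.

* If a = 0 and y ≠ 0, the sum over z vanishes.
* If a = 0, y = 0 and a′ ≠ 0, then S = −q².
* If a ≠ 0, put λ = a/x. Then $\lambda z\bar z+y\bar z+\bar yz=\lambda(z+y/\lambda)\overline{(z+y/\lambda)}+y\bar y/\lambda$. The norm $z\bar z$ takes each non-zero value of F exactly q+1 times, so $\sum_z\psi(\lambda z\bar z)=-q$. Hence $S=-q\sum_{x\ne0}\psi\big(x(a'+y\bar y/a)\big)\le q$.

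Inner products of distinct vectors are therefore at most 0 within a group, and at most 2/q² between groups.

Make q copies of this system, applying to each copy its own independent random changes of sign of the coordinates. By Hoeffding's inequality, two given vectors from different copies have inner product above 5/q with probability at most e^{−12.5(q−1)}. There are fewer than q^{10} ≤ e^{10(q−1)} such pairs. We may thus fix the signs so that none of these inner products exceeds 5/q.

List each copy group by group, forming a *batch* of q⁴ vectors, and repeat the q batches cyclically. Place each term of this sequence in one of four orthogonal copies of R^ν, according to the parities of its batch number and its group number.

Let i < j be terms in the same subspace. If they lie in one group of one batch, their inner product is at most 0. If they lie in different groups of one batch, then j−i > q³, and ηq³ > 2/q². If they lie in batches from different copies, then j−i > q⁴, and ηq⁴ = 5/q. If they lie in different batches from the same copy, then j−i > (q−1)q⁴, and η(j−i) > 1. ∎

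Now let d ≥ 32 and N ≥ d⁴, and take the largest admissible q. Put L = ⌊(ln N)/(2η)⌋ ≥ 1 and M = N−L. We have η^{−2} ≤ N^{5/6}/2500 and ln N ≤ 3N^{1/6}. Hence 4L/η ≤ N/2 ≤ M, and so L/M ≤ η/4.

The data consist of a *core* and L further points. The core has M equally spaced points on a segment of length 1/N centred at the origin. The further points are

$$x_i=\rho_iu_i,\qquad \rho_i=(1+2\eta)^i\le N,\qquad 1\le i\le L.$$

The spread is at most 2N³. For i < j we have ⟨u_i,u_j⟩ ≤ (ρ_j/ρ_i − 1)/2, whence

$$w(x_i,x_j)\ge\tfrac12(\rho_i^2+\rho_i\rho_j)\ge(1+\eta)\rho_i^2. \tag{5}$$

Dissimilarities between parts of the core are at most 1/(4N), while those between a part of the core and an x_i are at least 1/8. So the core is assembled first.

Suppose that X consists of the core and x₁, …, x_{i−1}, the other points being singletons. Then |c_X| ≤ Lρ_i/M ≤ ηρ_i/4. For j > i it follows that

$$w(X,x_i)\le(1+\eta/4)^2\rho_i^2<(1+\eta)\rho_i^2\le(1-\eta/4)(1+7\eta/4)^2\rho_i^2\le w(X,x_j).$$

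With (5), this shows that X absorbs x_i next. The height is thus at least L = Ω(d^{5/3} log N). For d < 32, equally spaced points and the bound log₂ N give the same order. This establishes the lower bound.

**Proposition 6.** *For every d and every N ≥ max(2, d⁴), there are N points in R^d, of spread at most 2N³, whose Ward hierarchy has height Ω(d^{5/3} log N) however ties are resolved.*

Taking N = d⁴ shows that no bound O(d^a log^c(NΦ)) holds with a < 5/3 and c fixed.

## 4. Ward's method: dependence on the number of points

The factor log N in Proposition 4 arises because one run may absorb clusters of many different sizes, at correspondingly different distances. We show that this cannot happen in most runs. The absorption of a remote cluster leaves, roughly, an empty half-space, which restricts later absorptions at shorter distances.

For a path, let o_i be the centroid of X_{i−1}. Write $c_{B_i}=o_i+\rho_iu_i$ with ρ_i > 0 and |u_i| = 1, and put $R_i=\sqrt{t_i/M_{i-1}}$. The definition of w gives

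$$\rho_i^2=t_i/n_i+R_i^2,\qquad |c_{X_i}-c_{X_{i-1}}|=\rho_in_i/M_i\le R_i. \tag{6}$$

**Proposition 7.** *(a) For n > 0 and λ ≥ 1, a run has O(d log(2dλ)) steps with n ≤ n_i ≤ λn.*

*(b) There is κ = O(d²), κ ≥ 1, such that if all steps of the path from a cluster A to a cluster Z have levels in [s, 2s], then* $|c_A-c_Z|\le\kappa\sqrt{s/n_A}$.

*Proof.* (a) Disregard the first step. If the largest atom in B_i has size m, then Proposition 3 gives n_i ≤ 4dm(1 + 1/4 + …) ≤ 6dm. The steps in question therefore supply distinct atoms with sizes in [n/(6d), λn]. Now apply Proposition 3 again.

(b) In a run f, …, g, each atom has size at most εM_f. By Proposition 3, the square roots of these sizes total at most $8d\sqrt{\varepsilon M_f}$. Summing over the atoms C and using (4),

$$|c_{X_g}-c_{X_f}|\le\frac1{M_f}\sum_C n_C|y_C|\le 3d\sqrt{t_f/M_f}.$$

By (6), the step following the run moves the centroid by at most $\sqrt{2s/M_f}$, and step 1 moves it by at most $\sqrt{2s/n_A}$. For the p-th run we have M_f ≥ (1+ε)^{p−1}n_A/2. Summing the geometric series gives a total displacement of $O(d/\varepsilon)\sqrt{s/n_A}$. ∎

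Next we show that a cluster is concentrated about its centroid, however long its history.

**Proposition 8.** *There is Γ ≥ 1, with log Γ = O(d log 2d), such that the following holds for all t, D > 0. If B has level at most t, then at most Γt/D² points of B belong to clusters A ⊆ B with |c_A − c_B| > D.*

*Proof.* Put s_k = 2^{−k}t. For x ∈ B, let A_k(x) be the largest cluster of level at most s_k which contains x and lies in B. Thus A₀(x) = B, and A_k(x) = {x} for large k. Put $r_k(x)=\sqrt{s_k/n_{A_k(x)}}$.

By Proposition 7(b), every cluster between A_k(x) and A_{k−1}(x) has its centroid within κr_k(x) of that of A_{k−1}(x).

Let x be one of the points to be counted. Since Σ_{k≥1} 1/(k(k+1)) = 1, there is a least k ≥ 1 with κr_k(x) > D/(k(k+1)). Writing Q_k = 2κk(k+1), we have for this k

$$r_k(x)>2D/Q_k,\qquad |c_{A_k(x)}-c_B|\le D+\kappa r_k(x)\le Q_kr_k(x).$$

Fix k and r, and consider the sets A_k(x) so obtained for which r < r_k(x) ≤ 2r. By (2), their centroids are more than r apart. They lie within 2Q_k r of c_B, so a comparison of volumes shows that there are at most (5Q_k)^d of them. Each set has fewer than s_k/r² points.

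Sum over r = 2^l·2D/Q_k for l ≥ 0, and then over k. This proves the claim with

$$\Gamma=\sum_{k\ge1}2^{-k}(5Q_k)^{d+2}=\exp\big(O(d\log 2d)\big).\qquad∎$$

Let b be the least integer which is at least (64Γ/α)² and at least C₀d³, where C₀ is a sufficiently large absolute constant. Then log b = O(d log 2d).

**Proposition 9.** *If i < j, ρ_j ≤ ρ_i/b and |o_j − o_i| ≤ ρ_j/b, then ⟨u_i, u_j⟩ ≤ α.*

*Proof.* Just before step i, the set B_j is a union of current clusters other than X_{i−1} and B_i. Choose one of them, A, at random with probability n_A/n_j, and put y = c_A − o_i. Then $\mathbb E\,y=c_{B_j}-o_i$.

By (2) and (6), we have |y − ρ_i u_i|² ≥ ρ_i² − R_i² and |y| ≥ R_i. Hence ⟨u_i, y⟩ ≤ |y|²/ρ_i. Since also ⟨u_i, y⟩ ≤ |y|, we obtain

$$\langle u_i,y\rangle\le |y|^{3/2}\rho_i^{-1/2}.$$

Now $|y|\le|c_A-c_{B_j}|+2\rho_j$ and t_j/n_j ≤ ρ_j². Proposition 8, applied to B_j with t = t_j, gives

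$$\Pr(|y|>\lambda\rho_j)\le16\Gamma/\lambda^2$$

for λ ≥ 4, and for smaller λ > 0 this is trivial. Integration gives $\mathbb E|y|^{3/2}\le 4(16\Gamma)^{3/4}\rho_j^{3/2}\le32\Gamma\rho_j^{3/2}$. Therefore

$$\rho_j\langle u_i,u_j\rangle\le\mathbb E\langle u_i,y\rangle+|o_j-o_i|\le\big(32\Gamma b^{-1/2}+b^{-1}\big)\rho_j\le\alpha\rho_j.\qquad∎$$

In a graph whose vertices are linearly ordered, two edges *cross* if their four ends are distinct and alternate in the order. The following result is due to Capoyleas and Pach [9], who give the exact maximum for chords of a convex polygon.

**Proposition 10.** *A simple graph on V ordered vertices with no k+1 pairwise crossing edges has at most 2kV edges.*

We now bound the length h of a path starting at a singleton, by representing its steps as edges of such a graph.

*Choice of scale.* For i ≥ 2 we have R_{i−1}/R_i ≤ (M_{i−1}/M_{i−2})^{1/2}. Multiply all the data by b^U, with U uniform on [0,1]; the hierarchy is unaffected. The expected number of pairs of integers (i, m) with

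$$R_i\le b^{m-1}<R_{i-1} \tag{7}$$

is Σ_i max{0, log_b(R_{i−1}/R_i)} ≤ ½ log_b N. Fix a scale at which the number is at most this.

*Intervals.* Put σ_i = R₁ + … + R_{i−1}. By (6), |o_j − o_i| ≤ σ_j − σ_i for i < j. Define the *rank* m_i of step i by

$$b^{m_i+1}\le\rho_i<b^{m_i+2}.$$

Call the step *remote* if $R_i\le b^{m_i-1}$. For a remote step, let I_i be the interval of the form $[kb^{m_i},(k+1)b^{m_i})$, k an integer, which contains σ_i. Any two such intervals are nested or disjoint. Let K be the number of distinct intervals.

To estimate K, fix a rank m which occurs. Split the set {i : R_i ≤ b^{m−1}} into maximal strings of consecutive indices. The values σ_i in one string meet at most 2 + b^{−m}ΣR_i intervals of length b^m, the sum being over that string. Over all strings and all m, the terms b^{−m}R_i total at most 2h/b.

Each string starts either at a solution of (7) or at i = 1. The second case occurs for O(log 2Φ) values of m, since R₁ ≥ δ/√2 and every ρ_i ≤ Φδ. Hence

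$$K\le 2h/b+O(\log(N\Phi)). \tag{8}$$

*The graph.* For each interval, with left end a, make a cut before the first step having σ_i ≥ a. These cuts divide the runs into at most P+K *blocks*.

The vertices are the intervals and the blocks. Order them by position, an interval being placed at its left end and a block at the value of σ for its first step. At equal positions, longer intervals come first and blocks come last. For each remote step i, join I_i to the block containing i, ignoring repeated edges. Because of the cuts, the interval precedes the block in every edge.

Suppose that the edges of steps i < j cross. Their ends must then occur in the order I_i, I_j, block of i, block of j. The left end of I_j is thus at most σ_i. Since σ_i < σ_j and σ_j ∈ I_j, we have σ_i ∈ I_j. This has two consequences. First,

$$|o_j-o_i|<b^{m_j}\le\rho_j/b.$$

Secondly, the two intervals are nested, and as I_i comes first, m_i > m_j.

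Given 8d pairwise crossing edges, choose a step for each, list these steps in order, and keep every second one. Any two kept steps i < j have m_i ≥ m_j + 2, so ρ_i > bρ_j. By Proposition 9 their 4d directions have pairwise inner products at most α, contrary to Proposition 2. So by Proposition 10 the graph has at most 16d(P+2K) edges.

*Counting the steps.* In a run beginning at f, every later step has n_i ≤ εM_f, and so t_f ≤ n_iρ_i² ≤ 2t_f by (6). Those of a given rank therefore have sizes n_i within a factor 2b² of one another. Those which are not remote have ρ_i < b³R_i, and hence b^{−6}M_f < n_i ≤ M_f.

By Proposition 7(a), there is W = O(d log b) such that each edge represents at most W steps, and each run has at most W steps which are not remote. Using (8),

$$h\le WP+16dW(P+2K)\le\frac{64dW}{b}\,h+O\big(dW\,(P+\log(N\Phi))\big).$$

Since b ≥ C₀d³, the coefficient of h on the right is at most ½. By (3), h = O(d^{14/3} log(2d) log(NΦ)). The second upper bound follows.

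**Proposition 11.** *For N distinct points of spread Φ in R^d, Ward's hierarchy has height O(d⁵ log(NΦ)).*

For independent points drawn from a fixed bounded density on a bounded region, Pr(δ < x) = O(N²x^d). The expectation of log Φ is then O(log N). The next statement includes the uniform planar data of [1].

**Proposition 12.** *For N independent points from a fixed bounded density on a bounded region of R^d, the expected height of Ward's hierarchy is Θ(log N), with constants depending on d and the density.*

## 5. The other six methods

All the examples below have spread O(N).

*Single link.* Take N points on a line with successive gaps 1 + i/N. The height is N−1.

*Median.* Let e₀, e₁, e₂ be orthonormal. Take the points

$$z=\big(\tfrac17(4e_0+e_1+2e_2),\,-\tfrac12\big),\qquad x_i=(e_{i\bmod3},\,i/2),\quad 1\le i<N,$$

which lie in a three-dimensional affine space. We have |z − x₁|² = 15/7, and every other squared distance is at least 9/4. So z and x₁ are agglomerated first. The isometry which permutes the e's cyclically and adds ½ to the last coordinate sends x_i to x_{i+1}, and sends z to (z+x₁)/2. The same situation therefore recurs, and the height is N−1.

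The next two examples use unit vectors v₁, …, v_L in R^d with |⟨v_i, v_j⟩| ≤ ζ for i ≠ j, where ζ ≤ 1/100 is a small absolute constant. Random sign vectors provide these with L = 2^{Θ(d)}.

*Centroid and group average.* For the centroid method this example is essentially that of [5]. Take the v_i, together with a core of 100L equally spaced points on a segment of length 1/100 centred at the origin. The core is assembled first. After that, the cluster containing it has dissimilarity at most 1.02 from each remaining v_i, while the v_i are more than 1.4 apart. They are absorbed singly, and the height is at least L.

*Complete link.* In R^{2d} take the points

$$x_{ij}=(\lambda_{ij}(v_i-v_j),\,v_i),\qquad i\ne j.$$

Here λ_{ij} = λ_{ji} = 1 + O(ζ) is chosen so that |x_{ij} − x_{ji}|² = 10 + ζ max(i,j)/L. Two points with the same first index have squared distance 2 + O(ζ). All remaining squared distances are within O(ζ) of 4, 6 or 8.

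For small ζ, the sets G_i = {x_{ij} : j ≠ i} are therefore assembled first. The squared dissimilarity of G_i and G_j is 10 + ζ max(i,j)/L. So G₁ absorbs G₂, G₃, … in turn, and the height is at least L−1.

*Weighted average.* Let k be large, and put

$$d=k^2,\quad \mu=2^{-k/2},\quad \lambda=1+\mu,\quad \beta=(2/(\mu d))^2,\quad N=\lfloor1/\mu\rfloor .$$

Let φ₁ = 1 and φ₂ = … = φ_k = λ. Define g on the integers modulo d by g(0) = 0,

$$g(\pm l)=\lambda^{-l}\big(\varphi_l^2-\beta(\lambda^l-1)^2\big)=1+O(k^{-2})\qquad(1\le l\le k),$$

and g = 1 elsewhere. The d×d matrix with entries 1 − g(i−j) is diagonally dominant with unit diagonal, and β ≥ ½. So the matrix with entries β − g(i−j)/2 is the Gram matrix of vectors y_i ∈ R^d, indexed modulo d.

Take x_i = λ^i y_i for 1 ≤ i ≤ N. Then

$$|x_i-x_{i+l}|^2=\lambda^{2i}\big(\beta(\lambda^l-1)^2+\lambda^lg(l)\big).$$

The distance is λ^i φ_l for l ≤ k. For l > k it is at least λ^{i+1}: either g(l) = 1, or l ≥ d−k and the first term in the bracket is at least 2. By the triangle inequality the distance is at most lλ^{i+l−1}, so the spread is O(N).

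Suppose that x₁, …, x_{j−1} have been united in this order into X, the other points being singletons. The dissimilarity of X from a point x is Σ_l ω_l |x_{j−l} − x|, where the weights sum to 1, ω₁ ≥ ½ and ω_l ≤ 2^{1−l}. Put S = Σ_l ω_l λ^{j−l} ≤ λ^{j−1}.

Every current pair other than (X, x_j) has dissimilarity at least λS. That pair has dissimilarity at most

$$\lambda S-\tfrac12\mu\lambda^{j-1}+\lambda^{j-1}\sum_{l>k}l\,2^{1-l}<\lambda S .$$

So x_j is absorbed next, and the height is N−1 = 2^{Θ(√d)}.

In each example the height exceeds every polynomial in d and log N. With Proposition 11, this gives the following characterization.

**Proposition 13.** *Of the seven standard methods on Euclidean data, Ward's is the only one whose height is bounded by a polynomial in d and log(NΦ).*

## 6. Results and conclusion

Table 1 collects the results for data of polynomial spread.

**Table 1**

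| Method | Worst-case height | Conditions |
|---|---|---|
| Ward, upper bound | O(min{d^{5/3} log N, d⁵} log N) | all d and N |
| Ward, lower bound | Ω(d^{5/3} log N) | N ≥ d⁴ |
| Centroid, group average, complete link | 2^{Ω(d)} | suitable N = 2^{Θ(d)} |
| Weighted average | 2^{Ω(√d)} | suitable N = 2^{Θ(√d)} |
| Median | N−1 | d = 3 |
| Single link | N−1 | d = 1 |

In fixed dimension and for polynomial spread, every Ward hierarchy has O(log N) levels of nesting, and the sizes of all its clusters total O(N log N). Up to constant factors, these are the properties of the perfectly balanced hierarchy analysed in [1].

The upper bounds concern exact agglomeration, whereas those of [5] also allow approximation. The best coefficient of log(NΦ) which is independent of N is only located between the orders d^{5/3} and d⁵. Finally, the reciprocal nearest neighbour algorithm may make many more passes than the height of the hierarchy [4]. Our results therefore do not remove the hypothesis of uniformly distributed cluster centres from the running times in [1].
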